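# A Near-Quadratic Memory–Epoch Lower Bound for Training Compact Tsetlin Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Szeider (2026) found that compressing a large Tsetlin Machine (TM) gives better small classifiers than training a small TM, and attributed the gap to stochastic search. We prove that, on suitably constructed data, the need for excess capacity survives every change of the update rule. Consider any learner that reads its training set in $p$ epochs, always in the same order, and keeps $M$ bits between samples. For all $C\ge1$ and $\varepsilon\in(0,1)$ there is a constant $K$ with the following property. For all large $d$, there are an input distribution on $d$ features and a distribution over $K$-clause TMs on which every such learner with $pM\le d^{2-\varepsilon}$ and at most $d^C$ noise-free samples has expected accuracy at most $1/2+d^{-C}$. No complexity assumption is used. The same result holds for $K$-term DNF formulas, where the best previous memory bound known to us against arbitrary polynomial sample sizes was $d\operatorname{polylog}d$. The exponent 2 is optimal. On the hard TM instances, a learner with more memory runs in fixed polynomial time and compresses its model to an accurate TM with at most $K$ clauses.

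## 1. Introduction

A Tsetlin Machine classifies a Boolean input by a vote among conjunctions of literals, called clauses (Granmo, 2018). Machines with few clauses are easy to inspect and cheap to run. Their training state is also small: on $d$ features, each clause is represented by $2d$ short counters, which are updated one sample at a time.

**The compact-model problem.** Szeider (2026) compressed 200-clause TMs to a median of 16 clauses and a lookup dictionary. The compressed models beat TMs trained directly at the same clause count by up to 45 percentage points. Training the small TM on the teacher's labels did not repair the worst failures. His explanation, modeled on the lottery ticket hypothesis (Frankle & Carbin, 2019), is that stochastic search with few clauses rarely finds the right ones.

This leaves open whether training large is ever necessary. The gap could be a defect of one feedback rule, and a better rule might learn every $K$-clause target within roughly the capacity of $K$ clauses.

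**Our results.** We show that no such rule exists for training in a few fixed-order epochs from polynomially many samples. The obstacle is the amount of information that a small machine can carry from one sample to the next.

For every polynomial sample bound and every $\varepsilon>0$, we construct noise-free targets with a *constant* number of clauses for which any noticeable advantage over guessing requires

$$\text{epochs}\times\text{bits of training state}>d^{2-\varepsilon}$$

when $d$ is large (Theorem 3.4). The learner may use unlimited computation and output any kind of classifier. With polylogarithmic counter length and epoch count, a TM must therefore have $d^{1-\varepsilon}/\operatorname{polylog}d$ clauses during training.

Two upper bounds complete the picture. With unlimited computation, $O(Kd)$ clauses followed by compression suffice to learn every $K$-clause target to constant error (Proposition 5.1). On our hard targets, training large and then compressing succeeds in polynomial time, with an exponent independent of $K$ (Theorem 5.2).

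**Our approach.** The hard target is the product of two functions. One is a parity of a few hidden data bits: it has a short description, but the data are expensive to store. The other is a *mask* computed from a few lookups into long secret tables: it hides the parity until nearly $d$ samples have been combined. A learner thus seems to need nearly $d$ samples of nearly $d$ bits each at the same time.

The main step makes this precise. We show that, apart from rare computations, a learner with subquadratic memory depends on the mask only through a sublinear-size bottleneck. A mask with few lookups can fool every function with such a bottleneck.

## 2. Background

### 2.1. Tsetlin Machines

A TM consists of two lists $\mathcal C^+,\mathcal C^-$ of clauses, with repetitions allowed. It predicts the sign of the number of satisfied clauses in $\mathcal C^+$ minus the number in $\mathcal C^-$, with $\operatorname{sign}(0)=+1$. During training, each clause–literal pair has a finite automaton that decides whether the literal is included. We regard a DNF formula as taking the value $+1$ when satisfied and $-1$ otherwise.

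### 2.2. Fourier Analysis

Write $[L]=\{1,\dots,L\}$. Logarithms have base 2, and $\langle\cdot,\cdot\rangle$ is the inner product over $\mathbb F_2$. Every $F:\{\pm1\}^L\to\mathbb R$ has an expansion $F(m)=\sum_{I\subseteq[L]}\widehat F(I)m_I$, where $m_I=\prod_{j\in I}m_j$. Norms refer to the uniform distribution.

We use Parseval's identity and the inequality of Bonami (1970): a polynomial $G$ of degree at most $r$ on the Boolean cube satisfies $\|G\|_k\le(k-1)^{r/2}\|G\|_2$ for all real $k\ge2$.

### 2.3. Related Work

**TM Theory.** Convergence results for TMs, such as those of Zhang et al. (2026), analyze a specified feedback rule. Szeider (2026) proved that finding a Minimum Discriminating Clause Set (MDCS) in a trained TM is NP-hard. Neither result bounds the capacity needed by an arbitrary training rule.

**Memory–Sample Lower Bounds.** Raz (2016) proved that learning parities requires quadratic memory or exponentially many samples. Multi-pass extensions are due to Garg et al. (2019), Lyu et al. (2023), and the recent preprint *Parity Learning Beyond Constant Passes*. A general parity needs exponentially many clauses, so these bounds do not apply to compact TMs.

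The closest earlier results are those of Kol et al. (2017) and Garg et al. (2018). By embedding parities of $O(\log d)$ variables, they show that one-pass learning of linear-size DNF formulas needs $\Omega(d\log^{0.99}d)$ bits or superpolynomially many samples. That route cannot exceed $d\operatorname{polylog}d$ bits, because polylogarithmically many stored samples determine such a parity. Our bound is nearly quadratic and allows multiple passes.

**Necessity of Over-Parameterization.** Brown et al. (2022) and Dudeja & Hsu (2024) prove, for other learning problems, memory bounds that weaken as the sample size grows. Garg et al. (2022) show under cryptographic assumptions that efficient learners may have to output large models. In our setting, the output can be small and efficiently found, while the training state must be large.

**Pseudorandomness.** We encode table lookups as conjunctions following Daniely & Vardi (2021). Garg et al. (2020) study local generators against one-pass algorithms with sublinear memory. Our mask uses iterated restrictions (Ajtai & Wigderson, 1985) and bounded independence plus noise (Haramaty et al., 2018). In particular, Lemma 4.5 is the argument of Forbes & Kelley (2018), adapted to our setting. Lemma 4.1 is a standard consequence of hypercontractivity, and Lemma 4.2 uses Doob's $h$-transform. Discarding exceptional computations to control likelihood ratios is common in the memory–sample literature. The main new ingredients are the product construction and its analysis in Lemmas 4.2 and 4.4.

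## 3. Problem Formulation

### 3.1. Training with Bounded Capacity

**Definition 3.1.** A *$(p,M)$-learner* reads a list of independent labeled samples $p$ times, in the same order each time. Between samples it retains a state of $M\ge1$ bits. Its next state is an arbitrary function of the current state, the current sample, the epoch, the position, and a random string independent of the data. Its classifier is an arbitrary function of the final state and the random string.

Neither the random string nor the scratch space used within one update counts toward $M$.

### 3.2. The Hard Targets

Fix $\varepsilon\in(0,1)$, a large $d$, and an integer $1\le r\le\log d$. Put

$$q=\lfloor d/(2r)\rfloor,\qquad \lambda=d^{\varepsilon/4},\qquad \rho=\frac1{r\lambda},\qquad R=\lambda^{r/5}=d^{\varepsilon r/20}. \tag{1}$$

An input consists of an *address* $a\in\mathbb F_2^{r\times q}$ and *data* $x\in\mathbb F_2^{r\times q}$. The remaining features are zero. Under the input distribution $\mathcal D$, each row of $a$ has a single 1 in a uniform position, $x$ is uniform, and all these choices are independent.

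**Definition 3.2.** Draw independently:

- a uniform tuple $S=(s_1,\dots,s_r)\in[q]^r$;
- uniform tables $z_1,\dots,z_{r+1}\in\mathbb F_2^{r\times q}$;
- tables $w_1,\dots,w_r\in\mathbb F_2^{r\times q}$ whose entries are independently 1 with probability $\rho$.

Set $w_{r+1}=0$. Level $i$ is *open* at $a$ if $\langle w_i,a\rangle=0$, and $\operatorname{lev}(a)$ is the least open level. Define

$$\mu(a)=(-1)^{\langle z_{\operatorname{lev}(a)},a\rangle},\qquad \chi_S(x)=(-1)^{\sum_b x_{b,s_b}},\qquad f(a,x)=\mu(a)\chi_S(x).$$

The variant $f^{\vee}$ is defined in the same way, except that level $i$ is open if and only if $w_i$ and $a$ have no 1 in a common position.

With only one level, a learner could find linear dependencies among addresses in one epoch and cancel the mask in the next. The further levels prevent this.

**Proposition 3.3.** *On the support of $\mathcal D$, the target $f$ is computed by a TM with at most $16^r$ clauses, and $f^\vee$ by a DNF formula with at most $(8r)^r$ terms.*

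*Proof.* An address selects one entry in each row of a table $w$. The statement that the selected entry of row $b$ equals $e$ is the conjunction $\bigwedge_{c:\,w_{b,c}\ne e}\neg a_{b,c}$. Thus any assignment to selected entries and data bits is a single clause.

For $f$, fix a level $i$. Consider the $2^{3r-1}$ assignments to the selected entries of $w_i$ and $z_i$ and to the bits $x_{b,s_b}$ under which level $i$ is open. Take $2^{r+1-i}$ copies of each corresponding clause, with polarity $(-1)^{\langle z_i,a\rangle}\chi_S(x)$. The vote is

$$\chi_S(x)\sum_{i\text{ open}}2^{r+1-i}(-1)^{\langle z_i,a\rangle},$$

and its first term outweighs all later ones together. There are $2^{3r-1}(2^{r+1}-1)<16^r$ clauses.

For $f^\vee$, a term of level $i$ specifies three things: for each earlier level $i'$, one row whose selected entry of $w_{i'}$ is 1; that all selected entries of $w_i$ are 0; and an even-parity assignment to the selected entries of $z_i$ and the bits $x_{b,s_b}$. This gives at most $(r+1)r^r4^r\le(8r)^r$ terms. $\square$

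### 3.3. The Lower Bound

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ there is $d_0$ such that the following holds for all $d\ge d_0$ and integers $1\le r\le\log d$. Suppose that a $(p,M)$-learner receives $n\ge1$ samples from $\mathcal D$, labeled by the random target $f$, where*

$$pM\le d^{2-\varepsilon},\qquad n\le\tfrac12d^{\varepsilon r/20}.$$

*Then its expected accuracy under $\mathcal D$ is at most $\frac12+7d^{-\varepsilon r/20}$. The same holds for $f^\vee$.*

Any $r\to\infty$ in this range gives a superpolynomial sample bound. For fixed $\varepsilon$, the bound is $d^{\Omega(\log d)}$ for TMs with at most $d$ clauses, and $d^{\Omega(\log d/\log\log d)}$ for DNF formulas with at most $d$ terms.

**Corollary 3.5.** *For $C\ge1$ and $\varepsilon\in(0,1)$ there is $K=2^{O(C/\varepsilon)}$ such that the following holds for large $d$. Consider a training rule whose state consists of $K'$ clauses, with $b$ bits per automaton and at most $bd$ further bits per clause. Suppose that, from at most $d^C$ samples read in $p$ fixed-order epochs, it attains expected accuracy above $1/2+d^{-C}$ for every input distribution and every target with at most $K$ clauses. Then*

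$$K'>\frac{d^{1-\varepsilon}}{3bp}.$$

*Proof.* The rule has $M\le3bdK'$. Apply Theorem 3.4 with $r=\lceil20(C+1)/\varepsilon\rceil$ and $K=16^r$. $\square$

## 4. Proof of the Lower Bound

### 4.1. Runs and Masks

Let $L=2^\ell$ be the least power of two greater than $n$, so $2\le L\le R$. Extend the list to $L$ independent samples. The learner ignores the added samples, except at the last step of the last epoch. There it applies its classifier to sample $L$ and records in its state whether the prediction was wrong. Call this event $\mathrm{Err}$.

Until Section 4.5, fix the random string and all addresses $a_1,\dots,a_L$. What remains of sample $j$ is $\omega_j=(x_j,y_j)\in\Omega=\mathbb F_2^{r\times q}\times\{\pm1\}$.

**Runs.** A *column* is a tuple of $p$ states, one per epoch. There are $2^B$ columns, where $B=pM$. Applying each epoch's update at position $j$ to the corresponding coordinate defines a map $\Delta_j$. A *run* over the integer interval $(\alpha,\beta]$ is a sequence of columns $V_\alpha,\dots,V_\beta$ with $V_j=\Delta_j(V_{j-1},\omega_j)$.

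By induction on the epoch, the actual computation is the unique run over $(0,L]$ that satisfies

$$V_0=(\text{initial state},V_L^1,\dots,V_L^{p-1}). \tag{2}$$

**Masks.** Let $P_0$ be the law under which the $\omega_j$ are independent and uniform. For $m\in\{\pm1\}^L$, let $P_{S,m}$ be the law under which they are independent and $\omega_j$ has density

$$1+m_j\,y\,\chi_S(x)\le2$$

with respect to the uniform distribution. The true data have law $P_{S,m^*}$, where $m_j^*=\mu(a_j)$. Averaging $P_{S,m}$ over uniform $m$ gives $P_0$. Moreover, $P_0(\mathrm{Err})=1/2$, because the prediction does not depend on $y_L$.

**Parameters.** Set

$$k=q/\lambda,\qquad N=\left\lceil\frac{2(B+1)(\ell+2)}k\right\rceil,\qquad \delta=(2L2^{-k})^N.$$

Since $\ell\le\log^2d$, we have $k\ge2\ell+2$ for large $d$. Consequently

$$\delta\le2^{-kN/2}\le2^{-(B+1)(\ell+2)}. \tag{3}$$

### 4.2. How Much a Mask Can Favor One Endpoint

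Let $h_{j,\beta}(u,v)$ be the $P_0$-probability that the run over $(j,\beta]$ started at $u$ ends at $v$. A *context* is a tuple $\kappa=(j,u,\beta,v)$ with $1\le j\le\beta\le L$. Define

$$g_\kappa(\omega)=\frac{h_{j,\beta}(\Delta_j(u,\omega),v)}{h_{j-1,\beta}(u,v)}.$$

The denominator is the uniform average of the numerator. If it vanishes, so does the numerator, and we put $g_\kappa=0$. In either case $\mathbb E g_\kappa\le1$.

Call $\omega$ *heavy* for $\kappa$ if $g_\kappa(\omega)>2^k$. Let $\varphi_\kappa$ be $g_\kappa$ with its values on heavy samples replaced by zero. We say that $\kappa$ *exposes* $S$ if

$$\big|\mathbb E[\varphi_\kappa(x,y)\,y\,\chi_S(x)]\big|>1/L,$$

where $(x,y)$ is uniform. These definitions do not involve the mask.

**Lemma 4.1.** *Each context exposes at most a $4L^2\lambda^{-r}$ fraction of the tuples $S$.*

*Proof.* Let $\mathcal S$ be the set of exposed tuples. Put $G=\sum_{S\in\mathcal S}\sigma_S\chi_S$, where $\sigma_S$ is the sign of the expectation above. Then $G$ has degree at most $r$ and $\|G\|_2=|\mathcal S|^{1/2}$. From $0\le\varphi_\kappa\le2^k$ and $\mathbb E\varphi_\kappa\le1$ we obtain $\|\varphi_\kappa\|_{k/(k-1)}\le2$. The inequalities of Hölder and Bonami give

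$$|\mathcal S|/L\le\mathbb E[\varphi_\kappa|G|]\le2\|G\|_k\le2k^{r/2}|\mathcal S|^{1/2}.$$

Hence $|\mathcal S|\le4L^2k^r=4L^2\lambda^{-r}q^r$. $\square$

A run is *quiet for $S$* on $(\alpha,\beta]$ if none of the contexts $(j,V_{j-1},\beta,V_\beta)$ with $\alpha<j\le\beta$ exposes $S$.

**Lemma 4.2.** *For every $S$, mask $m$, and columns $u,v$, the run over $(\alpha,\beta]$ started at $u$ satisfies*

$$P_{S,m}(V_\beta=v\text{ and the run is quiet for }S)\le3\cdot2^Nh_{\alpha,\beta}(u,v)+\delta.$$

*Proof.* The column $v$ is fixed, so $\kappa_j=(j,V_{j-1},\beta,v)$ is determined before $\omega_j$ is drawn. Let $H_j$ count the steps $i\in(\alpha,j]$ at which $\omega_i$ is heavy for $\kappa_i$.

By Markov's inequality, heavy samples have uniform measure at most $2^{-k}$. Under $P_{S,m}$, each step is therefore heavy with conditional probability at most $2^{1-k}$. A union bound over sets of $N$ steps gives $P_{S,m}(H_\beta\ge N)\le\delta$.

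Define

$$Y_j=h_{j,\beta}(V_j,v)\,2^{-H_j}\,\mathbf 1[\text{none of }\kappa_{\alpha+1},\dots,\kappa_j\text{ exposes }S].$$

If $\kappa=\kappa_j$ exposes $S$, then $Y_j=0$. Otherwise $Y_j$ is $Y_{j-1}$ times $\varphi_\kappa+\frac12(g_\kappa-\varphi_\kappa)$, evaluated at $\omega_j$. The conditional mean of this factor is

$$\mathbb E\Big[(1+m_jy\chi_S)\Big(\varphi_\kappa+\tfrac12(g_\kappa-\varphi_\kappa)\Big)\Big]\le\mathbb E\varphi_\kappa+\frac1L+\mathbb E(g_\kappa-\varphi_\kappa)\le1+\frac1L.$$

Thus the mean of $Y_\beta$ under $P_{S,m}$ is at most $(1+1/L)^LY_\alpha\le3h_{\alpha,\beta}(u,v)$. A quiet run with $V_\beta=v$ and $H_\beta<N$ has $Y_\beta\ge2^{-N}$. Markov's inequality completes the proof. $\square$

### 4.3. From Memory to Cut Weight

**Definition 4.3.** A function $F:\{\pm1\}^L\to\mathbb R$ has *cut weight at most $\Lambda$* if, for every $t\in[L]$, it has a finite decomposition

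$$F(m)=\sum_\tau A_\tau(m_1,\dots,m_t)\,G_\tau(m_{t+1},\dots,m_L),\qquad \sum_\tau\|A_\tau\|_\infty\|G_\tau\|_\infty\le\Lambda.$$

Substituting constants for some coordinates preserves this bound.

The *dyadic intervals* are $(0,L]$ and the intervals obtained from it by repeated halving. Let $\mathrm{Quiet}_S$ be the event that the actual computation is quiet for $S$ on every dyadic interval, and put

$$F_S(m)=P_{S,m}(\mathrm{Err}\cap\mathrm{Quiet}_S).$$

Under $P_0$ the computation does not depend on $S$. The event $\mathrm{Quiet}_S$ involves $L(\ell+1)\le L^2$ contexts. For independent uniform $S$ and $U\in\{\pm1\}^L$, Lemma 4.1 therefore gives

$$\mathbb E F_S(U)\ge\frac12-4L^4\lambda^{-r}\ge\frac12-\frac4R. \tag{4}$$

The next lemma is the central step. Although a column has $B$ bits, the logarithm of the cut weight is only about $B/k$.

**Lemma 4.4.** *For every $S$, the function $F_S$ has cut weight at most $\Lambda=2^{(N+3)(\ell+1)}$.*

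*Proof.* Fix $t\in[L]$. The dyadic intervals containing $t$ form a chain from $(0,L]$ to $\{t\}$. The singleton $\{t\}$ and the siblings of the $\ell$ chain members other than $(0,L]$ partition $(0,L]$ into $\ell+1$ dyadic intervals, which we call *pieces*. Their $\ell+2$ endpoints include $t$ and the endpoints of every chain member. Every dyadic interval outside the chain lies within one piece.

Let $\tau$ range over the assignments of columns to these endpoints that satisfy (2) and whose last column records an error. For a piece $J=(\alpha,\beta]$, let $E_{J,\tau}$ be the event that the run over $J$ started at $\tau(\alpha)$ has the following properties:

1. It ends at $\tau(\beta)$.
2. It is quiet for $S$ on every dyadic subinterval of $J$, including $J$.
3. For every chain member $(\alpha',\beta']\supseteq J$ and every $j\in J$, the context $(j,V_{j-1},\beta',\tau(\beta'))$ does not expose $S$.

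For fixed $\tau$, this event depends only on the samples in $J$. By the uniqueness in (2), $\bigcap_JE_{J,\tau}$ holds exactly when the actual computation agrees with $\tau$ and $\mathrm{Quiet}_S$ holds. Independence of the samples gives

$$F_S(m)=\sum_\tau\prod_JP_{S,m}(E_{J,\tau}).$$

The factor for $J$ depends only on the coordinates of $m$ in $J$. Grouping the pieces on the two sides of the cut after $t$ gives the form required by Definition 4.3.

Write $h_J(\tau)=h_{\alpha,\beta}(\tau(\alpha),\tau(\beta))$. By Lemma 4.2, the weight of this decomposition is at most

$$(3\cdot2^N)^{\ell+1}\sum_\tau\prod_J\big(h_J(\tau)+\delta\big).$$

Expand the products. The term $\prod_Jh_J(\tau)$ is the $P_0$-probability that the actual computation agrees with $\tau$, so these terms sum to at most 1. There are at most $2^{B(\ell+2)}2^{\ell+1}$ other terms, each at most $\delta$. By (3), they also sum to at most 1. The weight is thus at most $2(3\cdot2^N)^{\ell+1}\le\Lambda$. $\square$

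### 4.4. The Mask Fools Functions of Small Cut Weight

Let $D=\lfloor k/2\rfloor$. Call the addresses *independent* if every subfamily of at most $2D$ of $a_1,\dots,a_L$ is linearly independent over $\mathbb F_2$.

**Lemma 4.5.** *Suppose that the addresses are independent and that $F:\{\pm1\}^L\to[0,1]$ has cut weight at most $\Lambda$. For either variant in Definition 3.2, with the first expectation taken over the tables,*

$$|\mathbb EF(m^*)-\mathbb EF(U)|\le rL\Lambda(1-\rho)^{D/2}+L\lambda^{-r}.$$

*Proof.* First consider one level $i\le r$. Let $o_j$ indicate that it is open at $a_j$, and let $\zeta_j=(-1)^{\langle z_i,a_j\rangle}$. Write $o_I$ and $\zeta_I$ for the products over $j\in I$. Independence of the addresses gives

$$\mathbb E\zeta_I=0\quad(0<|I|\le2D),\qquad \mathbb Eo_I\le(1-\rho)^D\quad(|I|=D). \tag{5}$$

For the second claim, in both variants $o_I=1$ implies $D$ independent linear equations on $w_i$. Given the non-pivot entries, these force the values of $D$ pivot entries. Each value has probability at most $1-\rho$, since $\rho\le1/2$ for large $d$.

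Put $m'_j=\zeta_j$ if $o_j=1$, and $m'_j=U_j$ otherwise. We claim that

$$|\mathbb EF(m')-\mathbb EF(U)|\le L\Lambda(1-\rho)^{D/2}. \tag{6}$$

We have $\mathbb E_Um'_I=o_I\zeta_I$. Since $o$ and $\zeta$ are independent, the Fourier terms with $0<|I|<D$ have mean zero. Group the terms with $|I|\ge D$ by the $D$-th smallest element $t$ of $I$. Using the decomposition at $t$, the corresponding group equals $\sum_\tau A'_\tau G_\tau$, where

$$A'_\tau(m)=\sum_{I\subseteq[t],\ t\in I,\ |I|=D}\widehat{A_\tau}(I)m_I.$$

Given $o$ and $\zeta$, the factors $A'_\tau(m')$ and $G_\tau(m')$ are independent. By Cauchy–Schwarz,

$$|\mathbb E[A'_\tau(m')G_\tau(m')]|\le\|G_\tau\|_\infty\Big(\mathbb E_{o,\zeta}\Big[\Big(\sum_I\widehat{A_\tau}(I)o_I\zeta_I\Big)^2\Big]\Big)^{1/2},$$

where $I$ ranges as in $A'_\tau$. The cross terms vanish by (5). By (5) and Parseval's identity, the diagonal terms sum to at most $(1-\rho)^D\|A_\tau\|_\infty^2$. Summing over $\tau$ and $t$ proves (6).

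Now let $m^{(i)}$ agree with $m^*$ at the positions where $\operatorname{lev}(a_j)\le i$, and with $U$ elsewhere. Then $m^{(0)}=U$. To compare $m^{(i)}$ with $m^{(i-1)}$, condition on the tables of the earlier levels and substitute into $F$ the coordinates that they determine. Applying (6) to the resulting function bounds the change in expectation by $L\Lambda(1-\rho)^{D/2}$.

Finally, a level fails to be open at a given address with probability at most $r\rho=1/\lambda$, independently across levels. Hence $m^{(r)}\ne m^*$ with probability at most $L\lambda^{-r}$. $\square$

### 4.5. Proof of Theorem 3.4

Let $\widetilde O$ and $\widetilde\Omega$ hide fixed powers of $\log d$. Uniformly in $r\le\log d$, the assumption $B\le d^{2-\varepsilon}$ gives

$$\log\Lambda=\widetilde O(d^{1-3\varepsilon/4}),\qquad \rho D=\widetilde\Omega(d^{1-\varepsilon/2}),\qquad \log(rLR)=O(\log^2d).$$

For $d\ge d_0(\varepsilon)$, the first error term in Lemma 4.5 is therefore at most $1/R$. So is the second, since $L\lambda^{-r}\le R^{-4}$.

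The function $F_S$ does not depend on the tables. For every fixed random string and every fixed independent family of addresses, Lemmas 4.4 and 4.5 and inequality (4) give

$$\Pr(\mathrm{Err})\ge\mathbb EF_S(m^*)\ge\frac12-\frac6R.$$

It remains to draw the addresses. If $s$ of them sum to zero, then $s$ is even and, in every row, their 1-positions can be matched in equal pairs. For a fixed set of $s\le2D$ indices, this has probability at most $(s/q)^{rs/2}\le\lambda^{-rs/2}$. The addresses thus fail to be independent with probability at most

$$\sum_{i\ge1}(L^2\lambda^{-r})^i\le\sum_{i\ge1}R^{-3i}\le\frac1R.$$

Altogether, $\Pr(\mathrm{Err})\ge1/2-7/R$. $\square$

## 5. Training Large and Then Compressing

### 5.1. The Exponent Is Optimal

The following is a direct application of Occam's razor (Blumer et al., 1987).

**Proposition 5.1.** *For every input distribution, every target with at most $K$ clauses, and every $\eta\in(0,1)$, a one-epoch learner with $O(Kd/\eta)$ samples and $O(Kd^2/\eta)$ bits outputs, with probability at least $0.99$, a TM with at most $K$ clauses and error at most $\eta$. Its running time is not restricted.*

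*Proof.* Store each sample as a clause that fixes all $d$ features and has the label as its polarity. This is a TM with $O(Kd/\eta)$ clauses. Then search for a TM with at most $K$ clauses that agrees with it on the stored samples. One exists, namely the target. There are $2^{O(Kd)}$ candidates, and a candidate with error above $\eta$ survives $n$ samples with probability at most $e^{-\eta n}$. $\square$

### 5.2. A Polynomial-Time Pipeline for the Hard Targets

Computation is not what makes the targets $f$ hard. Algorithm 1 trains a large teacher by linearization, in the manner of Arora & Ge (2011), and then compresses it by querying it. In this subsection, labels lie in $\mathbb F_2$, with 1 representing $-1$.

Let $\psi(a,x,y)$ be the vector of all multilinear monomials of degree at most two in the bits of $(a,x,y)$. It has at most $(d+1)^2$ coordinates. Let $a[b\to c]$ be $a$ with the 1 in row $b$ moved to position $c$.

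**Algorithm 1** Training and compression for $f$.

1. Store $n=\lceil(d+1)^2\lambda\rceil$ samples. Let $W$ be the $\mathbb F_2$-span of their vectors $\psi$.
2. Define the teacher $g(a,x)$ as the unique $y$ with $\psi(a,x,y)\in W$, or as 0 if there is no unique such $y$.
3. For each data bit, test on $O(\log d)$ points generated from $\mathcal D$ whether flipping the bit changes $g$. Let $\widehat S$ contain the bits for which most tests show a change. If $|\widehat S|\ne r$, return the empty TM.
4. Generate $(a^\circ,x^\circ)\sim\mathcal D$, and set $\widehat z_{b,c}=g(a^\circ[b\to c],x^\circ)+g(a^\circ,x^\circ)$ for all $b,c$.
5. Return a TM for $\widehat f(a,x)=g(a^\circ,x^\circ)+\langle\widehat z,a\rangle+\sum_{(b,c)\in\widehat S}(x_{b,c}+x^\circ_{b,c})$.

**Theorem 5.2.** *For the distribution $\mathcal D$ and the random target $f$ of Section 3.2, Algorithm 1 reads $O(d^{2+\varepsilon/4})$ samples once and runs in time $d^{O(1)}$, with an absolute exponent. It returns a TM with at most $4^r$ clauses and expected error at most $(2r+20)d^{-\varepsilon/4}$.*

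*Proof.* Put $f_1(a,x)=\langle z_1,a\rangle+\sum_bx_{b,s_b}$. The target equals $f_1$ whenever level 1 is open, which happens with probability at least $1-1/\lambda$. The quadratic polynomial

$$(1+\langle w_1,a\rangle)(y+f_1(a,x))$$

vanishes on all correctly labeled samples. It therefore defines a linear functional that vanishes on $W$. If level 1 is open, the wrong label gives this polynomial the value 1, so the vector of the wrong label lies outside $W$.

Among $n+1$ vectors $\psi$, at most $(d+1)^2$ lie outside the span of the others. By exchangeability, the vector of a fresh correctly labeled sample lies outside $W$ with probability at most $1/\lambda$. The expected disagreement between $g$ and $f_1$ is thus at most $2/\lambda$.

By Markov's inequality, the disagreement exceeds $1/8$ with probability at most $16/\lambda$. Otherwise, each test in step 3 is correct with probability at least $3/4$, because both queried points have law $\mathcal D$. Hoeffding's inequality and a union bound then show that $\widehat S=\{(b,s_b):b\in[r]\}$, except with probability $1/d$.

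Consider a fresh input whose address has its 1-positions at $c_1,\dots,c_r$. Suppose that $\widehat S$ is correct and that $g=f_1$ at $(a^\circ,x^\circ)$ and at the $r$ points $(a^\circ[b\to c_b],x^\circ)$. Then $\langle\widehat z,a\rangle=\langle z_1,a+a^\circ\rangle$, so $\widehat f(a,x)=f_1(a,x)$. Each of these $r+1$ points has law $\mathcal D$, independently of the teacher and the target. The expected error is at most

$$\frac{16}\lambda+\frac1d+\frac{2(r+1)}\lambda+\frac1\lambda\le\frac{2r+20}\lambda.$$

The function $\widehat f$ depends on $r$ selected table entries and $r$ data bits, so $4^r\le d^2$ clauses compute it on the support of $\mathcal D$. The remaining work is linear algebra of polynomial size. $\square$

For $r=\lceil60/\varepsilon\rceil$ and large $d$, Theorems 3.4 and 5.2 apply to the same training set. Algorithm 1 obtains a constant-size TM with expected accuracy $1-o(1)$. Every learner with $pM\le d^{2-\varepsilon}$ has expected accuracy at most $1/2+o(1)$.

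## 6. Discussion

**Distillation and Other Decoders.** The labels in Theorem 3.4 are the outputs of a TM, so the bound covers hard-label distillation from a perfect teacher on the training samples. It also covers weighted votes, pattern dictionaries, and nearest-neighbor decoders, provided that their contents count toward the state.

**Beyond TMs.** On Boolean inputs, a clause is computed by one ReLU unit. For every polynomial sample bound, our targets are therefore signs of one-hidden-layer networks of constant width. Learning them in $p$ fixed-order epochs with a one-hidden-layer network that keeps $b$ bits of training state per parameter requires width $\Omega(d^{1-\varepsilon}/(bp))$.

**Limitations.** The theorem is asymptotic, its constants are large, and its distributions are constructed. It does not establish the cause of the gaps measured by Szeider (2026). The proof does not cover reshuffling between epochs or random access to the training set. Our upper bounds use neither standard TM feedback nor MDCS, so they do not show that standard training produces a good small clause subset. For $K$ polynomial in $d$, we do not know whether the factor $K$ in Proposition 5.1 is necessary.

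## 7. Conclusion

We have established three results:

1. For every polynomial sample bound and every $\varepsilon>0$, there are TMs and DNF formulas with a constant number of clauses whose fixed-order training requires memory times epochs above $d^{2-\varepsilon}$, for large $d$.
2. For constant clause count and error, one epoch and $O(d^2)$ bits suffice with unlimited computation, so the exponent is optimal.
3. On the hard TM instances, a large teacher can be trained and compressed to an accurate small TM in fixed polynomial time.

In this model, a small TM can be easy to obtain by compression even though no update rule can train it at its own size.
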